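# Stochastic Multi-armed Bandits with Random Delays in Constant Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits in which each reward is reported after a random delay and the player has only $O(1)$ words of space. For i.i.d. delays from an arbitrary unknown distribution with median $d$, we give algorithms with regret

$$\widetilde O\Big(\sum_{i\ne i^*}\frac1{\Delta_i}+d\Big)\qquad\text{and}\qquad \widetilde O\big(\sqrt{KT}+d\big),$$

where $\Delta_i$ is the gap of arm $i$. Up to logarithmic factors, these match the bounds known with unlimited space. The algorithms keep their statistics in the pulls that have not yet been reported. In contrast, any algorithm that reads only the reports of $m$ preselected arms in each round can be forced to have regret $\Omega(K\sqrt{d/m})$, even when every gap is $1$.

## 1 Introduction

This paper studies a bandit player who has little space and whose feedback arrives late. There are $K$ arms and $T$ rounds. In each round the player pulls an arm $i$ and earns a random reward in $[0,1]$ with mean $\mu_i$. The *regret* is the expected loss against always pulling the best arm. We write $\Delta_i$ for the gap between the best mean and $\mu_i$, and $\Delta$ for the smallest positive gap.

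Each restriction is mild by itself. Liau, Price, Song and Yang (2018) showed that $O(1)$ words suffice to come within a factor $O(\log(2/\Delta))$ of the regret of UCB. Lancewicki et al. (2021) showed that, with $\Theta(K)$ words, random delays of median $d$ cost only a constant factor and an additive $O(d)$.

The two results do not combine. The constant-space algorithm tests one arm at a time and leaves it once it looks bad. Under delays each such decision requires a wait, and the resulting bound on the penalty is $\widetilde O(Kd)$. The delay-tolerant algorithm overlaps the waits of all arms, and so needs a counter for each arm. Random delays also shuffle the reports, so those of one arm need not arrive together.

The motivating example of Liau et al. is a router. A router learns the fate of a packet only after a variable round-trip time, so it faces both restrictions. We therefore ask whether the cost of delay can remain about $d$ in constant space. We show that it can, for every delay distribution, when a report names the round and the arm that it belongs to.

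**Our techniques.** Waiting is harmless if we know an arm of gap about $1/d$ to pull in the meantime. We call the arm pulled while waiting the *filler*. The whole difficulty is to find a good filler.

To do so, we treat the unreported pulls as a population. Each pull carries a weight, which is encoded in its timestamp. When its report arrives, we multiply the weight by a function of the reward and pull the same arm again. Bad arms lose weight and die out. We cannot queue reports, so all reports in a time slot are merged into one register, which keeps their total weight and one of their arms at random.

The best arm can be lost in two ways. In short slots its weight may pile up on too few pulls and become too noisy. In long slots it is merged with other arms too often. One quantity controls both effects: the expected number $G$ of slots shared by two lines of descent that start together. If a slot makes $s$ weighted pulls, the first effect scales as $G/s$ and the second as $s/G$. A Fourier argument shows that every delay distribution has a slot length that balances the two. This leads to the following reduction, in which a *run* is a maximal block of consecutive pulls of one arm.

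**Theorem 1.1.** *Let the delays be i.i.d. with median at most $d$, where $2\le d\le T$. Let $\mathcal A$ be an algorithm for undelayed bandits that uses $S$ words. Suppose that, on the Bernoulli instance with means $\mu_1,\dots,\mu_K$, it has regret $R$ and makes $N$ runs in expectation. Then there is an algorithm for the delayed problem, given only $K$, $T$ and $\mathcal A$, that uses $S+O(1)$ words and has regret*

$$O\Big(R+\Big(N+\sum_{i=1}^K\min\Big\{d,\frac1{\Delta_i}\Big\}\Big)\log^9(Kd)+\log d\log T\Big).$$

*The bound also holds with $\sqrt{KT}+d$ in place of the sum. If $d$ is given, the last term disappears.*

We apply this to two known $O(1)$-word algorithms.

- When the best arm is unique, the algorithm of Liau et al. (2018, Section 4) has $R=O(\sum_{i:\Delta_i>0}\Delta_i^{-1}\log(2\Delta_i/\Delta)\log T)$. Except with probability $O(1/T)$, it makes $O(\log(2/\Delta))$ passes over the arms, so $N=O(K\log(2/\Delta))$.
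- The algorithm of Agarwal, Khanna and Patil (2022) has $R=\widetilde O(\sqrt{KT})$ with $O(\log\log T)$ passes, so $N=\widetilde O(K)$.

Since $\log(2/\Delta)=O(\Delta_i^{-1}\log(2\Delta_i/\Delta))$ for each suboptimal $i$, we obtain the following.

**Corollary 1.2.** *With $O(1)$ words and no knowledge of the delay distribution, one can achieve regret $\widetilde O(\sqrt{KT}+d)$. On instances with a unique best arm, one can achieve regret*

$$O\Big(\sum_{i:\Delta_i>0}\frac{\log(2\Delta_i/\Delta)}{\Delta_i}\big(\log T+\log^9(Kd)\big)+d\log^9(Kd)+\log d\log T\Big).$$

For $K,d\le T$, the first bound is optimal up to logarithmic factors even with unlimited space. The term $\sqrt{KT}$ is needed without delays (Auer et al., 2002b), and a fixed delay $d$ leaves the first $d$ rounds without feedback.

Our second theorem shows that the usual kind of small-space algorithm cannot match this, however it schedules its pulls. Call an algorithm *$m$-selective* if, before seeing the reports of each round, it names at most $m$ arms and reads only their reports. Its memory may be unlimited.

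**Theorem 1.3.** *Let $K\ge16$ and $d\ge2$. There is a delay distribution with median at most $d$ under which every $m$-selective algorithm has regret at least $\frac14\min\{T,\lfloor K\sqrt{d/m}/16\rfloor\}$ on some instance with a unique best arm and all other gaps equal to $1$.*

For $d=K$, $T=K^2$ and $m=O(1)$, this is $\Omega(K^{3/2})$. Corollary 1.2 gives $\widetilde O(K)$ on the same instances.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes the population of pulls, and Section 5 chooses the slot lengths. Section 6 finds the filler, and Section 7 completes the proof of Theorem 1.1. The appendix proves Theorem 1.3.

## 2 Related Works

UCB (Auer et al., 2002a) stores statistics for every arm. Liau et al. (2018) reduced the space to $O(1)$ words by repeatedly halving an interval around the best mean, and our outer loop follows that plan. Later work studies bounded arm memory and streams of arms (Chaudhuri and Kalyanakrishnan, 2020; Agarwal et al., 2022; He et al., 2025). These papers assume immediate feedback. Their algorithms use only the rewards of the arms currently stored, so they are selective in our sense.

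For stochastic delays, Joulani et al. (2013) gave a reduction to the undelayed problem with one queue per arm and a penalty of order $K$ times the mean delay. Lancewicki et al. (2021) reduced the penalty to the median. They also allow arm-dependent delays and reports without timestamps, which we do not.

Two papers are close to our question. Ryabchenko et al. (2025) limit the number of pending rounds that a player may track, for adversarial losses. Such a player is selective, but may store statistics for all arms. Huang et al. (2026) show that, for large $T$, near-minimax regret with $W$ bits requires $\Omega(K/W)$ batches. Treating a delay as a batch boundary therefore leaves nearly $K$ waits in constant space. Our algorithm instead reacts to reports as they arrive.

Several of our tools come from elsewhere. Storing data in transit is the principle of delay-line memory. Timing as an information channel was studied by Anantharam and Verdú (1996), and Lyu and Huang (2026) use batch times to retain information in a bandit algorithm. We use weighted reservoir sampling (Chao, 1982), and splitting with Russian roulette (Kahn and Harris, 1951; see also Aldous and Vazirani, 1994). Our population resembles a particle filter with local resampling (Whiteley et al., 2016), and the memoryless agents who jointly learn a best option in Celis et al. (2017). Bounding a second moment by the intersections of two paths is standard for directed polymers (Bolthausen, 1989).

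## 3 Preliminary

**Notations.** We write $f\lesssim g$ for $f=O(g)$ with an absolute constant, and $\widetilde O$ hides powers of $\log(KT)$. We set $1/0=\infty$. A word has $O(\log(KT))$ bits. Algorithms may toss fresh coins, and we do not restrict their running time.

### 3.1 Problem Formulations

**Definition 3.1.** In round $t$ the player pulls an arm $I_t$. This generates an independent reward $X_t\in[0,1]$ from that arm's distribution, and a delay $D_t\in\{0,1,\dots\}\cup\{\infty\}$. The delays are i.i.d. copies of a variable $D$, independent of the rewards and of the player's coins. At the end of round $t+D_t$, the *report* $(t,I_t,X_t)$ is shown once. Simultaneous reports are shown one at a time, in order of $t$. The regret is $\mathbb E\sum_{t\le T}\Delta_{I_t}$.

We replace each reported reward by a random bit with that mean, so we may assume $X_t\in\{0,1\}$. Every subroutine ignores reports of pulls made before it began. Its guarantees therefore hold conditionally on the past.

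Until Section 7.2, we assume that we are given a power of two $d$ with $2\le d\le2T$ and $\Pr[D\le d]\ge1/4$. Let $L$ be the least power of two above $C_0\log_2(Kd)$, and let

$$\kappa=512L^2 .$$

Here $C_0$ is a large absolute constant, on which the constants hidden in Sections 3–6 do not depend. A probability is *negligible* if it is at most $(KdL)^{O(1)}e^{-\Omega(L)}$.

Coin biases are computed from stored values. Rounding them to $O(\log(KT))$ bits changes the law of the $T$ rounds by at most $1/T$ in total variation, so we treat them as exact.

### 3.2 Concentration Inequalities

**Fact 3.2 (Chernoff bound).** *Let $Z$ be a sum of independent $[0,1]$ variables, with $\mathbb EZ=\mu$. For $\epsilon\in(0,1]$ and $x\ge0$,*

$$\Pr\big[|Z-\mu|>\epsilon\mu+x\big]\le2e^{-(\epsilon^2\mu+\epsilon x)/3}.$$

### 3.3 A Window of Delays

**Lemma 3.3.** *In $O(d+L^3)$ rounds and $O(1)$ words we can find a power of two $d'\le d$ such that, except with negligible probability, $\Pr[D\le d']\ge1/8$, and either $d'=1$ or*

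$$q:=\Pr[d'/2<D\le d']\ge\frac1{32L}.$$

*Proof.* Start with $d'=d$. While $d'>1$, make $L^2$ pulls, wait $d'$ rounds, and count those with delay in $(d'/2,d']$. Stop if the count is at least $L/16$, and otherwise halve $d'$. By Fact 3.2, except with negligible probability, we stop only when $q\ge1/(32L)$ and halve only when $q<1/(8L)$. There are at most $L$ halvings, so they discard probability at most $1/8$. ∎

We call $(d'/2,d']$ the *window*. The *score* of a pull is $1+X_t$ if its delay is in the window, and $0$ otherwise. The mean score of arm $i$ is $e^{\lambda_i}$, where $\lambda_i=\ln(q(1+\mu_i))$. With $\lambda_*=\max_i\lambda_i$, we have

$$\Delta_i/2\le\lambda_*-\lambda_i\le\Delta_i. \tag{1}$$

## 4 Racing the Arms in Flight

This section gives a procedure that looks for an arm whose $\lambda_i$ is close to a threshold $\theta$. Its other inputs are a filler $f$, a length $\tau=2^J$, a rate $\rho\in(0,1]$, and slot lengths. We assume $d'\ge2L$ and put $h=d'/(2L)$.

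A *frame* consists of $L$ consecutive rounds, in positions $0,\dots,L-1$. Frames are numbered from $0$. For $\ell=0,\dots,J$, *level* $\ell$ consists of the $2^\ell h$ frames starting at frame $(2^\ell-1)h$. It is divided into *slots* of $s_\ell$ frames, where $s_0\le\dots\le s_J\le h$ are powers of two. Slots are numbered consecutively from $0$.

Let $\delta$ have the law of $\lceil D/L\rceil$ given that $D$ is in the window. Thus $h<\delta\le2h$.

**Definition 4.1.** For a power of two $s\le h$, let

$$Y_s=\lfloor(U+\delta)/s\rfloor+1+B,$$

where $U$ is uniform on $\{0,\dots,s-1\}$, $B$ is a fair bit, and $U,B,\delta$ are independent. Consider two independent walks from $0$ with steps distributed as $Y_s$. Let $G(s,n)$ be the expected number of points of $[0,nh/s)$ that both visit. The slot lengths are *balanced* if, for every $\ell$,

$$c_0\,\frac{s_\ell}\kappa\le G(s_\ell,2^\ell)\le 2\,\frac{s_\ell}\kappa, \tag{2}$$

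where $c_0>0$ is an absolute constant fixed in Section 5.

**Theorem 4.2.** *Suppose that $q\ge1/(32L)$, $8\le\tau\le d$, $\lambda_*\le\theta\le\lambda_*+1$, and the slot lengths are balanced. Then Algorithm 1 uses $O(1)$ words and at most $\tau d'$ rounds, and:*

1. *It pulls each arm $i\ne f$ at most $O(\rho\kappa\min\{\tau,1/\Delta_i\}^2)$ times in expectation.*
2. *The probability that it returns an arm with $\lambda_i<\theta-L/(2\tau)$ is negligible.*
3. *If $f$ is not optimal, $\theta\le\lambda_*+1/\tau$, and $\rho\kappa\sum_i\min\{\tau,1/\Delta_i\}\le h$, then it returns an arm with probability $\Omega(\rho)$.*

> **Algorithm 1: Race.** Let $\eta_\ell=2^{-\ell}/\kappa$. Slot $k$ has a register $(A_k,W_k)$, with $W_k=0$ initially. A *parcel* is a pair (arm, weight).
>
> 1. **Deliver.** A parcel $(i,w)$ that *lands* in a frame of slot $k$ is delivered to a uniformly random slot $m\in\{k+1,k+2\}$. Set $W_m\leftarrow W_m+w$, and then set $A_m\leftarrow i$ with probability $w/W_m$.
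> 2. **Inject.** In each frame of level $0$, independently for each arm $i\ne f$, a parcel $(i,1)$ lands with probability $\rho/h$.
> 3. **Pull.** In each frame of slot $k$ in level $\ell$, independently round $W_k/s_\ell$ to a neighboring point $w$ of $\{0,\eta_\ell,2\eta_\ell,4\eta_\ell,\dots\}$, preserving the mean. If $w>0$, write $w=2^j\eta_J$ and pull $A_k$ in position $j$ of the frame. If $j\ge L$, abort and return nothing instead. Pull $f$ in all other rounds.
> 4. **Read.** On a report $(t,i,X)$ with $i\neq f$ and delay $D$ in the window, recover the frame $u$ and the weight $w$ from $t$. At once, let a parcel $(i,\,w(1+X)e^{-\theta})$ land in frame $u+\lceil D/L\rceil$.
> 5. **Return.** After level $J$, return $A_k$ for the first slot $k$ of that level with $W_k>0$, if there is one.

The report in step 4 arrives in the landing frame or the frame before it. Hence every register is complete before its slot begins, and only the registers of the current slot and the next three are live. Parcels delivered beyond level $J$ are dropped.

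Each $W_k$ has the form $a+b\,\eta_Je^{-\theta}$ for integers $a,b$ of $O(L)$ bits. The nondecreasing sequence $\log_2s_\ell$ takes $O(L)$ bits when its increments are written in unary. This proves the space bound. The duration is $(2\tau-1)hL\le\tau d'$.

We analyze the process without aborts, in which every frame with $w>0$ draws a fresh reward and delay. The algorithm agrees with this process until it aborts. Let $a_{i,k}$ be the total weight of the parcels of arm $i$ delivered to slot $k$.

We expose the randomness in the following order. First come the injected parcels and their destinations. Then, for each $k$ in turn, we expose $A_k$, followed by the parcels produced by slot $k$ and their destinations. The coins that determine $A_k$ affect nothing earlier in this order. So, conditionally on the past, $A_k=i$ with probability $a_{i,k}/W_k$.

**Definition 4.3.** Extend the slots beyond level $J$ with length $s_J$. A *lineage* is the following Markov chain on slots. It first lands in a uniform frame of level $0$ and is delivered as in step 1; let $\pi$ be the law of this first slot. In each step it departs from a uniform frame $u$ of its slot, lands in frame $u+\delta$, and is delivered again. Let $P$ be its transition matrix.

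Write $s(k)$ and $\eta(k)$ for the values of $s_\ell$ and $\eta_\ell$ at slot $k$, and put $r_i=e^{\lambda_i-\theta}$. By (1), $r_i\le e^{-\Delta_i/2}$. Given the past before $A_k$ is exposed, slot $k$ sends expected weight $r_ia_{i,k}P(k,m)$ of arm $i$ to slot $m$. Therefore, for $i\ne f$,

$$\mathbb E\,a_{i,k}=\rho\sum_{n\ge0}r_i^n\,(\pi P^n)(k). \tag{3}$$

**Lemma 4.4.** *Lineages have the following properties.*

1. *A lineage visits at most $2^\ell$ slots of level $\ell$, each after at least $\lfloor2^\ell/8\rfloor$ and at most $2\tau$ steps. It visits at least $\tau/8$ slots of level $J$.*
2. *It visits slot $k$ with probability at most $s(k)/h$.*
3. *Two independent copies of the chain, started from any one slot, share at most $2s_\ell/\kappa$ slots of level $\ell$ in expectation.*
4. *Two independent lineages, each started from $\pi$, share a slot of level $\ell$ with probability $O(\kappa2^\ell/h)$.*

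*Proof.* (1) Each step moves the start of the current slot forward by at least $h$ frames, which gives the two upper bounds. Each step moves the end of the current slot forward by at most $5h$, and the first slot ends by frame $3h$. So reaching level $\ell$ in $n$ steps requires $3+5n>2^\ell-1$, which implies $n\ge\lfloor2^\ell/8\rfloor$. For the same reason, level $J$ receives at least $\lfloor\tau/5\rfloor\ge\tau/8$ visits.

(2) We use induction on $k$. By hypothesis, the lineage departs from each frame before slot $k$ with probability at most $1/h$. It then also lands in each such frame with probability at most $1/h$. Indeed, in level $0$ only the initial landing is possible, and afterwards a landing probability is an average over $\delta$ of departure probabilities. Hence slot $k$ is visited with probability at most $(s(k-1)+s(k-2))/(2h)\le s(k)/h$, where nonexistent slots have length $0$.

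(3) Inside level $\ell$ the chain takes steps distributed as $Y_{s_\ell}$. Conditioning on the first shared slot of that level bounds the expectation by $G(s_\ell,2^\ell)$. Now apply (2).

(4) Give all slots after level $\ell$ the length $s_\ell$. This does not affect visits to level $\ell$, and part 2 still holds. Consider the $2^{\ell+1}h/s_\ell$ slots from the beginning of level $\ell$. By part 2, the expected number of these that are shared is at most

$$\frac{2^{\ell+1}h}{s_\ell}\Big(\frac{s_\ell}h\Big)^2=\frac{2^{\ell+1}s_\ell}h.$$

Given a first shared slot in level $\ell$, the expected number is at least $G(s_\ell,2^\ell)\ge c_0s_\ell/\kappa$. Dividing proves the claim. ∎

We will use the following estimate for $p\in\{1,2\}$:

$$\sum_{\ell=0}^J2^{p\ell}\,r_i^{\lfloor2^\ell/8\rfloor}\lesssim\min\{\tau,1/\Delta_i\}^p. \tag{4}$$

It holds because the terms are $O(2^{p\ell}e^{-2^\ell\Delta_i/16})$ and $2^\ell\le\tau$.

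For the next two lemmas, assume the hypotheses of part 3 of Theorem 4.2 and fix an optimal arm $*$. Put

$$a_k=a_{*,k},\qquad b_k=W_k-a_k,\qquad z_k=W_k\mathbf 1[A_k=*].$$

These are taken to be $0$ beyond level $J$. When $A_k$ is exposed, $z_k$ has conditional mean $a_k$ and conditional variance $a_kb_k$. We first bound this variance, which is caused by merging. The point is that a pair of lineages contributes only at its first meeting.

**Lemma 4.5.** $\sum_k\mathbb E[a_kb_k]\lesssim\rho$.

*Proof.* Fix an arm $j\notin\{*,f\}$. For $m\ge k$, let $a^k_{i,m}$ be the weight of arm $i$ sent to slot $m$ by injection or by slots before $k$. Let $C^k(m,m')=\mathbb E[a^k_{*,m}a^k_{j,m'}]$. Injections are independent, so $C^0(m,m')=\rho^2\pi(m)\pi(m')$.

Slot $k$ produces parcels of only one arm. Hence the product of its contributions to arms $*$ and $j$ is zero, and for $m,m'>k$,

$$C^{k+1}(m,m')=C^k(m,m')+r_*P(k,m)\,C^k(k,m')+r_jP(k,m')\,C^k(m,k).$$

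Now take two independent lineages, and stop each at its first slot numbered at least $k$, after $n$ and $n'$ steps. The quantity

$$\rho^2\,\mathbb E\big[r_*^nr_j^{n'}\,\mathbf 1[\text{they stop at }m,m'\text{ and share no slot before }k]\big]$$

has the same initial value and satisfies the same recursion. It therefore equals $C^k(m,m')$.

Taking $m=m'=k$ in level $\ell$ and using Lemma 4.4(1), we get

$$\mathbb E[a_{*,k}a_{j,k}]\le\rho^2\,r_j^{\lfloor2^\ell/8\rfloor}\Pr[\text{the first shared slot is }k].$$

Sum over $k$ and $j$, and apply Lemma 4.4(4) and (4):

$$\sum_k\mathbb E[a_kb_k]\lesssim\frac{\rho^2\kappa}h\sum_j\min\{\tau,1/\Delta_j\}\le\rho. \qquad∎$$

**Lemma 4.6.** *Let $Z$ be the sum of $z_k$ over level $J$. Then $\mathbb EZ^2\lesssim\rho\tau^2$.*

*Proof.* Let $\Gamma=\sum_{n\ge0}P^n$, so that $\Gamma(k,m)$ is the probability of visiting $m$ from $k$. Let $c\ge0$ be any function on the slots that vanishes beyond level $J$, and put $\varphi=\sum_nr_*^nP^nc$. Then $\varphi\le\Gamma c$ and $c=\varphi-r_*P\varphi$.

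Give a parcel of weight $w$ delivered to slot $m$ the *value* $w\varphi(m)$. Let $y_{\rm in}$ be the total value of the injected parcels of arm $*$, and $y_k$ that of its parcels produced by slot $k$. Since $\sum_ka_k\varphi(k)=y_{\rm in}+\sum_ky_k$, we have

$$\sum_kc(k)z_k=y_{\rm in}+\sum_k(z_k-a_k)\varphi(k)+\sum_k\big(y_k-r_*z_k(P\varphi)(k)\big).$$

In our order of exposure, all terms after $y_{\rm in}$ are martingale differences. So the second moments of the terms add, and we bound them in turn.

- Independence of the injections gives $\mathbb Ey_{\rm in}^2\le\rho\,\pi(\varphi^2)+\rho^2\pi(\varphi)^2\le2\rho\,\pi(\varphi^2)$.
- The $k$-th term of the first sum has second moment $\mathbb E[a_kb_k]\varphi(k)^2$.
- Rounding $x$ in step 3 gives $\mathbb Ew^2\le\eta(k)x+2x^2$. Step 4 multiplies $w$ by at most $2e^{-\theta}\le2/q$. Given the register, the $s(k)$ frames are independent. Hence the conditional variance of $y_k$ is at most
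$$V\big(\eta(k)z_k+z_k^2/s(k)\big)\,(P\varphi^2)(k),\qquad V:=4/q\le128L.$$

Define a finite measure on the slots by

$$\omega(m)=2\rho\,\pi(m)+\mathbb E[a_mb_m]+V\sum_k\mathbb E\big[\eta(k)z_k+z_k^2/s(k)\big]P(k,m).$$

It does not depend on $c$, and we have shown that

$$\mathbb E\Big(\sum_kc(k)z_k\Big)^2\le\sum_m\omega(m)\,(\Gamma c)(m)^2. \tag{5}$$

Let $|\omega|$ be its total mass. Apply (5) to the indicator of each slot $k$ of the race, divide by $s(k)$, and sum. There are at most $L$ levels, so Lemma 4.4(3) gives

$$\sum_k\frac{\mathbb Ez_k^2}{s(k)}\le\sum_m\omega(m)\sum_k\frac{\Gamma(m,k)^2}{s(k)}\le\frac{2L}\kappa|\omega|\le\frac{|\omega|}{2V}.$$

By (3) and Lemma 4.4(1), $V\sum_k\eta(k)\mathbb Ez_k\le V\rho L/\kappa\le\rho$. Substituting these bounds and Lemma 4.5 into the definition of $\omega$ gives $|\omega|\le O(\rho)+|\omega|/2$. Thus $|\omega|\lesssim\rho$.

Finally, apply (5) to the indicator of level $J$, for which $\Gamma c\le\tau$. ∎

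*Proof of Theorem 4.2.* By (3) and Lemma 4.4(1),

$$\sum_{k\text{ in level }\ell}\mathbb E\,a_{i,k}\le\rho\,2^\ell r_i^{\lfloor2^\ell/8\rfloor}. \tag{6}$$

The left side is also the expected total weight of the pulls of arm $i$ in that level. Each of them has weight at least $2^{-\ell}/\kappa$, so (4) with $p=2$ proves part 1.

Since $\theta\le2$, every parcel weighs at least $e^{-2}/(\kappa\tau)$. By (6) and Markov's inequality, arm $i$ is returned with probability at most $e^2\kappa\tau^2r_i^{\tau/8}$. For the arms in part 2 we have $r_i^{\tau/8}\le e^{-L/16}$, which proves that part.

For part 3, we have $r_*^{2\tau}\ge e^{-2}$. So (3) and Lemma 4.4(1) give $\mathbb EZ\ge e^{-2}\rho\tau/8$. By Cauchy–Schwarz and Lemma 4.6,

$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim\rho.$$

An abort requires a weight of at least $2^L/(\kappa\tau)$, and by (6) the expected total weight of all pulls is at most $2\tau\rho K$. So the probability of an abort is at most $2\rho K\kappa\tau^22^{-L}$. For large $C_0$, this is less than half of our lower bound on $\Pr[Z>0]$. ∎

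## 5 Balanced Slots for Every Delay Distribution

Inequality (2) asks for slots that are neither too short nor too long. We now show that such slots always exist and can be found from samples.

**Theorem 5.1.** *Suppose that $q\ge1/(32L)$ and $4\kappa\tau\le h$. Using $O(1)$ words and $O(L^4\tau d')$ pulls of the filler, we can compute slot lengths that are balanced except with negligible probability.*

Since $h\le sY_s\le4h$, we have $1\le G(s,n)\le n$. So $G(s,n)/s$ crosses $1/\kappa$ as $s$ is repeatedly doubled. We must show that it cannot jump far past this value.

**Lemma 5.2.** *If $2s\le h$, then $G(s,n)\lesssim G(2s,n)$ for every integer $n\ge1$.*

*Proof.* Let $\beta=e^{-1/n}$, let $S_j$ be the walk with steps $Y_s$, and define

$$\widetilde G_s=\sum_y\Big(\sum_j\beta^j\Pr[S_j=y]\Big)^2.$$

If $S_j=y$, then $ys/(4h)\le j\le ys/h$. Also, any interval of $nh/s$ points contains at most $G(s,n)$ shared points in expectation, by conditioning on the first one. Hence

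$$e^{-2}G(s,n)\le\widetilde G_s\le\sum_{b\ge0}e^{-b/2}G(s,n).$$

The same holds for $2s$, so it suffices to prove $\widetilde G_s\lesssim\widetilde G_{2s}$.

Put $\psi_s(\xi)=\mathbb Ee^{\mathrm i\xi sY_s}$ and $\Phi_s(\xi)=|1-\beta\psi_s(\xi)|$. Parseval's identity gives

$$\widetilde G_s=\frac s{2\pi}\int_{-\pi/s}^{\pi/s}\Phi_s(\xi)^{-2}\,d\xi.$$

Fix $|\xi|\le\pi/s$. The fair bit in $Y_s$ gives $|\psi_s(\xi)|\le\cos(s\xi/2)$, and so

$$s^2\xi^2\lesssim1-|\psi_s(\xi)|\le\Phi_s(\xi). \tag{7}$$

Let $\delta_0=\delta-\mathbb E\delta$, $\chi(\xi)=\mathbb Ee^{\mathrm i\xi\delta_0}$, and $m_s=\mathbb E\delta+3s/2$. We can write $sY_s=m_s+\delta_0+\zeta$, where $\mathbb E[\zeta\mid\delta]=0$ and $|\zeta|\le2s$. Taylor expansion gives, at every frequency,

$$\psi_s(\xi)=e^{\mathrm i\xi m_s}\chi(\xi)+O(s^2\xi^2). \tag{8}$$

Together with (7), this shows that $1-|\chi(\xi)|^2\lesssim\Phi_s(\xi)$.

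Doubling $s$ changes the phase in (8). We compensate by moving to the frequency $\xi'=\xi m_s/m_{2s}$. The variable $v=(\xi'-\xi)\delta_0$ has mean zero. It satisfies $|v|\le2s|\xi|$, because $|\delta_0|\le h\le m_{2s}$. Therefore

$$\chi(\xi')-\chi(\xi)=\mathbb E\big[(e^{\mathrm i\xi\delta_0}-\chi(\xi))\,\mathrm iv\big]+O(s^2\xi^2).$$

By Cauchy–Schwarz, the expectation has modulus at most $2s|\xi|\sqrt{1-|\chi(\xi)|^2}\lesssim\Phi_s(\xi)$.

Now apply (8) to $(s,\xi)$ and to $(2s,\xi')$. The two phases agree, so $|\psi_{2s}(\xi')-\psi_s(\xi)|\lesssim\Phi_s(\xi)$. It follows that $\Phi_{2s}(\xi')\lesssim\Phi_s(\xi)$. Since $1/2\le m_s/m_{2s}\le1$, a change of variables yields

$$\widetilde G_s\lesssim s\int_{-\pi/s}^{\pi/s}\Phi_{2s}(\xi')^{-2}\,d\xi'\lesssim\widetilde G_{2s},$$

where the last step holds because the interval consists of two periods of $\Phi_{2s}$. ∎

*Proof of Theorem 5.1.* To sample $\delta$, pull the filler and watch for that timestamp during $d'$ further rounds. Repeat until the delay falls in the window. We allow $L^2$ attempts, which all fail with negligible probability.

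Using $2n$ samples and $O(1)$ words, we can simulate two walks and count their shared points in $[0,nh/s)$, by always advancing a walk that is not ahead. The count has mean $G=G(s,n)$. Its second moment is at most $2G^2$, since the walks restart at each shared point. By Chebyshev's inequality, the average of $16$ counts lies in $[G/2,3G/2]$ with probability at least $3/4$.

Compare this average with $s/\kappa$, and take a majority over $L$ repetitions. Except with negligible probability, the test says "large" when $G>2s/\kappa$ and "small" when $G<s/(2\kappa)$.

Start with $s=1$. For $\ell=0,\dots,J$, double $s$ while $s<h$ and the test of $G(s,2^\ell)$ says "large", and then set $s_\ell=s$. There are at most $2L$ tests, and each takes $O(L^3\tau d')$ rounds.

Suppose that all tests are correct. The upper bound in (2) follows from the last test at level $\ell$, or from $G\le\tau\le h/(4\kappa)$ if $s_\ell=h$. For the lower bound, note that $s=1$ is always doubled. Hence $s_\ell$ was reached by a doubling at some level $\ell'\le\ell$. Lemma 5.2 and monotonicity in $n$ give

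$$G(s_\ell,2^\ell)\gtrsim G(s_\ell/2,2^{\ell'})\ge s_\ell/(4\kappa).$$

This fixes the constant $c_0$. ∎

## 6 Finding a Filler

We now improve the filler in stages. Each stage halves the bound on its gap, which pays for running races twice as long in the next stage.

**Theorem 6.1.** *Algorithm 2 uses $O(1)$ words. With probability at least $1-1/d$, it returns $d'$ and $f$ with $\Pr[D\le d']\ge1/8$ and $d'\Delta_f\lesssim L^4$. Its expected regret within the first $T$ rounds is*

$$O\Big(L^9\min\Big\{\sum_{i=1}^K\min\{d,1/\Delta_i\},\ \sqrt{KT}+d\Big\}\Big).$$

The subroutine $\mathrm{Measure}(i,\epsilon)$ pulls arm $i$ exactly $L^2/\epsilon^2$ times and then pulls the filler $d'$ times. It returns the logarithm of the average score of the first group of pulls, clipped to $[-L,1]$ and rounded to a multiple of $\epsilon/2$. By Fact 3.2, for $\epsilon\le1$ the result is within $\epsilon$ of $\lambda_i$ except with negligible probability.

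> **Algorithm 2: FindFiller.**
>
> 1. Compute $d'$ by Lemma 3.3. Set $f\leftarrow1$ and $g\leftarrow1$. If $d'<8\kappa L^2$, return $d'$ and $f$.
> 2. Set $\theta\leftarrow\mathrm{Measure}(1,1/8)+7/8$.
> 3. While $gd'\ge8\kappa L^2$, run the following stage.
>    - Set $\tau\leftarrow L/g$ and compute slot lengths by Theorem 5.1.
>    - Compute $\widehat H$ by Lemma 6.2 and set $\rho\leftarrow h/(\kappa L\widehat H)$.
>    - Set $\theta_f\leftarrow\mathrm{Measure}(f,g/8)+g/8$.
>    - Repeat at most $L+1$ times:
>      - Run Race $\lceil L/\rho\rceil$ times. As soon as a race returns an arm, make it the filler and leave this loop.
>      - If $\theta-1/\tau<\theta_f$, leave this loop. Otherwise set $\theta\leftarrow\theta-1/\tau$.
>    - Set $g\leftarrow g/2$.
> 4. Return $d'$ and $f$.

We will show that each stage begins with

$$\theta-g\le\lambda_f\le\lambda_*\le\theta. \tag{9}$$

By (1), this gives $\Delta_f\le2g$.

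The right injection rate depends on how many arms are nearly optimal. Define $x_i=\min\{1/g,1/\Delta_i\}$ and $H_g=\sum_ix_i$. We cannot afford a wait for every arm, but a sample of the arms suffices to estimate $H_g$.

**Lemma 6.2.** *Assume (9). In $O(1)$ words we can compute $\widehat H\ge d'$ such that, except with negligible probability, $H_g\le\widehat H\lesssim H_g+Ld'$. Up to the first failure of a measurement, this uses $O(KL/g)$ waiting pulls of the filler in expectation, and the other pulls of each arm $i$ cost regret $O(L^2x_i)$.*

*Proof.* Select each arm independently with probability $p=1/(gd')$. For a selected arm $i$, call $\mathrm{Measure}(i,\epsilon)$ with $\epsilon=1,1/2,\dots$. Stop when the result is below $\theta-3\epsilon$ or when $\epsilon=g$, and put $\hat x_i=1/\epsilon$.

Suppose that the measurements are accurate. If we stop with $\epsilon>g$, then $\Delta_i\ge\lambda_*-\lambda_i>2\epsilon-g\ge\epsilon$. If we continued past $2\epsilon$, then $\theta-\lambda_i\le8\epsilon$, and so $\Delta_i\le16\epsilon$. Together with $g\le\epsilon\le1$, these show that $x_i\le\hat x_i\le16x_i$. Return

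$$\widehat H=2Ld'+\frac2p\sum_{i\text{ selected}}\hat x_i.$$

Each $x_i/p$ is at most $d'$. By Fact 3.2, the sum of $x_i/p$ over the selected arms lies between $H_g/2-Ld'$ and $2H_g+Ld'$, except with negligible probability. This gives the bounds on $\widehat H$.

A selected arm is pulled $O(L^2x_i^2)$ times, at regret $O(L^2x_i)$. The expected number of waiting rounds is at most $pKLd'=KL/g$. ∎

*Proof of Theorem 6.1.* We first check (9), excluding negligible failure events as they arise. It holds after step 2, because $\lambda_*\le\lambda_1+\ln2$ and $\lambda_1+3/4\le\theta\le\lambda_1+1$.

Consider a stage that begins with (9). The loop condition is equivalent to $4\kappa\tau\le h$, so Theorem 5.1 applies. We have $\lambda_f\le\theta_f\le\lambda_f+g/4$, and

$$\rho\kappa\sum_i\min\{\tau,1/\Delta_i\}\le\rho\kappa LH_g\le h.$$

We claim that $\theta$ never drops below $\lambda_*$. A decrement that did so would require $\lambda_f\le\theta-1/\tau<\lambda_*\le\theta$. In that situation Theorem 4.2(3) applies to each of the preceding races. The probability that all $\lceil L/\rho\rceil$ of them return nothing is $e^{-\Omega(L)}$.

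After $L$ decrements we would have $\theta\le\lambda_f$, so the inner loop ends through one of its two exits. If a race returns an arm $i$, then $\lambda_i\ge\theta-g/2$ by Theorem 4.2(2). Otherwise $\theta<\theta_f+1/\tau\le\lambda_f+g/2$. In both cases (9) holds with $g/2$ in place of $g$.

At termination, $d'\Delta_f\le2gd'<16\kappa L^2$. This also holds if the algorithm returns in step 1.

Next we bound the regret up to the first failure. Steps 1 and 2 cost $O(d+L^3)$. A stage runs $O(L^2/\rho)$ races, whose total length is

$$O(L^2\tau d'/\rho)=O(\kappa L^5\widehat H/g)=O\big(L^8(H_g+d)/g\big).$$

This also bounds the expected number of filler pulls used for the slot lengths, for waiting in Lemma 6.2, and for $\theta_f$. Since $\Delta_f\le2g$, all these filler pulls cost $O(L^8(H_g+d))$.

By Theorem 4.2(1) and Lemma 6.2, the remaining pulls of arm $i$ in the stage have expected cost

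$$O\big(L^2\kappa\,\Delta_i\min\{\tau,1/\Delta_i\}^2+L^2x_i\big)=O(L^5x_i).$$

There are at most $L$ stages, and $g\ge1/d$ in each. Summing gives the first regret bound, since an optimal arm contributes $d$ to the sum there.

For the second bound, let $\epsilon=\sqrt{K/T}$. Arms of gap at most $2\epsilon$ cost at most $2\epsilon T$ in total. The filler can have a larger gap only when $g>\epsilon$, and then $H_g\le K/\epsilon$. Any arm with a larger gap has $x_i\le1/\epsilon$. So the arms with larger gaps cost $O(L^9(K/\epsilon+d))$.

Finally, the algorithm takes at most $(KdL)^{O(1)}$ rounds and subroutine calls, whatever the outcomes. The total failure probability is thus negligible. For large $C_0$ it is at most $1/d$, and failures add at most $1$ to the expected regret. ∎

## 7 Simulating an Undelayed Algorithm

### 7.1 Known $d$

We first run Algorithm 2 and then simulate $\mathcal A$, fetching its rewards in blocks.

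The subroutine $\mathrm{Fetch}(i,n)$ pulls arm $i$ in each round with probability $p=\min\{1,n/d'\}$, and otherwise makes a *waiting pull* of $f$. It stops once it has counted $n$ reports of arm $i$, and keeps only the number of ones among them.

During a run of $\mathcal A$ on arm $i$, we fetch blocks of sizes $1,2,4,\dots$ as they are needed. We hand the bits of a block to $\mathcal A$ in uniformly random order, which takes two counters. When the run ends we discard the unused bits.

*Proof of Theorem 1.1 when $d$ is given.* Round $d$ up to a power of two. The space bound is clear. Which pulls a fetch makes and counts does not depend on their rewards. So $\mathcal A$ receives independent Bernoulli rewards with the correct means, whatever the outcome of Algorithm 2. Each simulated round uses a distinct real pull. It therefore suffices to bound the regret until $\mathcal A$ has completed $T$ rounds.

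Suppose that Algorithm 2 succeeded. In each round of a fetch, with probability at least $p/8$, we pull $i$ and the delay is at most $d'$. So the expected duration of the fetch is at most $d'+8n/p$. By Wald's identity, it makes at most $9n$ non-waiting pulls in expectation. It makes at most $9d'$ waiting pulls in expectation if $n<d'$, and none otherwise.

The block sizes of a run sum to at most twice its length, and at most $L$ of them are below $d'$. Hence the simulation has regret at most

$$18R+9NL\,d'\Delta_f=O(R+NL^5).$$

If Algorithm 2 failed, we still have $\Pr[D\le d]\ge1/4$. A fetch then lasts at most $d+4n/p$ rounds in expectation, and the same accounting gives regret $O(d(R+NL))$. This case has probability at most $1/d$. Adding the regret from Theorem 6.1 proves the theorem. ∎

This construction does not use $T$ unless $\mathcal A$ does.

### 7.2 Unknown $d$

*Proof of Theorem 1.1 in general.* For $d_0=2,4,8,\dots$, make $C\log T$ pulls and wait $d_0$ rounds, where $C$ is a large constant. Stop when at least $3/8$ of these pulls had delay at most $d_0$.

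By Fact 3.2, with probability at least $1-1/T$ we stop with $d_0\le2d$ and $\Pr[D\le d_0]\ge1/4$. This takes $O(d+\log d\log T)$ rounds. We then run the algorithm of Section 7.1 with $d_0$, whose analysis used only the bound $\Pr[D\le d_0]\ge1/4$. The failure event adds at most $1$ to the regret. ∎

## 8 Conclusion

We showed that random delays cost a constant-space player about as much as they cost a player with unlimited space. The algorithm lets the unreported pulls compete until it has an arm of gap $\widetilde O(1/d)$, after which it can afford to wait for feedback. Algorithms that read only the reports of a few preselected arms can be polynomially worse.

We did not optimize the power of the logarithm. Our proof needs delays that are independent of the arm, and reports that contain both the arm and the timestamp. We do not know whether these assumptions can be removed.

## Appendix A: The Lower Bound for Selective Algorithms

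*Proof of Theorem 1.3.* Let $\Pr[D=k]=\frac1d(1-\frac1d)^k$ for $k\ge0$. Its median is at most $d$. At the end of each round, every unreported pull is reported with probability $1/d$, independently of the past. Put $t=\min\{T,\lfloor K\sqrt{d/m}/16\rfloor\}$.

Run the algorithm for $t$ rounds on the instance in which all rewards are $0$. Let $n_i$ be the number of pulls of arm $i$, and let $w_i$ be the number of rounds in which it is named. Then $\sum_in_i=t$ and $\sum_iw_i\le mt$. For a uniformly random $i$, Markov's inequality shows that, with probability at least $3/4$,

$$n_i\le8t/K\qquad\text{and}\qquad w_i\le8mt/K. \tag{10}$$

Consider a round in which $i$ is named and has been pulled at most $8t/K$ times. The conditional probability that a report of $i$ arrives in this round is at most $8t/(Kd)$. Take a union bound over the first $\lfloor 8mt/K\rfloor$ rounds in which $i$ is named. The probability that (10) holds and some report of $i$ is read is then at most

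$$\frac{64mt^2}{K^2d}\le\frac14.$$

So there is an arm $i$ for which, with probability at least $1/2$, (10) holds and no report of $i$ is read.

Now change the rewards of arm $i$ to $1$, keeping the same coins and delays. On that event the algorithm makes the same pulls in the first $t$ rounds. At most $8t/K\le t/2$ of them go to arm $i$, and every other pull has gap $1$. The regret is therefore at least $t/4$. ∎
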